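\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newcommand{\A}{\mathtt{A}}
\newcommand{\B}{\mathtt{B}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\p}{\mathsf{p}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\br}{\bm{\rho}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Eq}{\mathcal{E}}
\newcommand{\Op}{\mathcal{O}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{revisit}{Revisiting Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{From Discrete Highest-earning Imitation Dynamics to Equilibria: A Short Lyapunov Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A well-mixed heterogeneous population whose members choose between two strategies by copying the highest earners may never settle. Aghaeeyan and Ramazi proved that, as the population size $\N$ grows with fixed type proportions, its invariant measures nevertheless concentrate on the Birkhoff center of the mean dynamics, which consists of equilibria. Their proof rests on stochastic approximation theory for differential inclusions. We give a direct proof from one explicit Lyapunov function and a first-order Taylor expansion. It applies to all Lipschitz utilities, needs neither the transversality nor the endpoint assumption of the original theorem, and bounds the mass outside any fixed neighborhood of the equilibria by $O(1/\N)$. If the equilibria are finite in number, the long-run average amplitude of the fluctuations over windows of $o(\N^2)$ revisions vanishes almost surely. An example shows that the amplitude over the whole infinite horizon need not vanish.
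\end{abstract}

\section{Introduction}
People who must choose between two products, or two ways of doing a job, often copy whoever is doing best. When the same choice rewards different people differently, this habit can keep a finite population switching forever \cite{fu}. One would like to know how much of this motion is still visible in a large population.

Aghaeeyan and Ramazi studied this question for best responders \cite{arBR}, for imitators with special payoff matrices \cite{arCDC}, for mixed populations \cite{arMixed}, and for imitators with polynomial utilities \cite{ar}. The main result of the last paper, \cite[Theorem 2]{ar}, says that the invariant measures of the imitation dynamics concentrate on the Birkhoff center of a differential inclusion, the \emph{mean dynamics}. Their analysis has two parts. The Markov chains are shown to be generalized stochastic approximation processes, so that the limit theory of Roth and Sandholm \cite{roth} applies. The Birkhoff center is then identified with the set of equilibria, by way of a scalar inclusion, its basins of attraction, sliding motions, and a separate study of solutions that start on the boundary.

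This paper replaces both parts by a single pointwise inequality--\textbf{Lemma~\ref{lem}}. We draw three conclusions from it. First, integrating it along solutions identifies the Birkhoff center--\textbf{Proposition~\ref{prop}}. Second, averaging it against an invariant measure proves the main result of \cite{ar}, for arbitrary Lipschitz utilities and with the rate $O(1/\N)$--\textbf{Theorem~\ref{thm}}. Third, when there are finitely many equilibria, fluctuations vanish almost surely in a time-averaged sense--\textbf{Corollary~\ref{cor}}. The proof of Theorem~\ref{thm} uses only the elementary observations of Section~\ref{sec:chain} and Lemma~\ref{lem}. It invokes no approximation theorem and does not need Proposition~\ref{prop}.

The ingredients have precedents. Averaging the drift of a Lyapunov function against an invariant measure is a classical device \cite{glynn}. It was applied to constant-step algorithms by Fort and Pag\`es \cite{fort}, and to discontinuous kernels by Attali \cite[Theorem 4.3]{attali}. Splitting the state into a position along a line and a deviation from that line is familiar from state-space collapse in queueing \cite{eryilmaz}. The integral of the payoff difference is the usual potential of a two-strategy game \cite{sandholm}. The equilibria, and the form $\lambda\br-\x$ of the velocities, are taken from \cite{ar}. What we add is the particular function \eqref{eq:W}. Its potential term is weighted so that, on the boundary of the state space, where the imitation rule is hardest to describe, the contraction toward the line dominates whatever the agents do.

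\textbf{Notations.} Vectors are set in boldface, $\|\cdot\|$ is the Euclidean norm, $\mathbf{e}_i$ is the $i$th coordinate vector, and $\bm 1$ is the all-ones vector. We write $[\p]=\{1,\ldots,\p\}$, use $\partial\X$ for the boundary of $\X$, and let $\max\emptyset=-\infty$.

\section{Problem Formulation}\label{sec:problem}
The model is that of \cite{ar}. Each of $\N$ agents plays $\A$ or $\B$ and belongs to one of $\p$ types. Type $i$ makes up a fraction $\rho_i>0$ of the population. The vector $\br=(\rho_1,\ldots,\rho_\p)^\top$ is fixed, $\bm 1^\top\br=1$, and $\N$ always ranges over the sizes with $\N\br\in\mathbb{Z}^\p$. Let $x_i$ be the number of $\A$-players of type $i$ divided by $\N$. The \emph{population state} $\x$ and the \emph{proportion of $\A$-players} $z$ satisfy
\[
\x\in\X=\prod_{i\in[\p]}[0,\rho_i],\qquad z=\bm 1^\top\x\in[0,1].
\]
An agent of type $i$ earns $u_i^\A(z)$ from $\A$ and $u_i^\B(z)$ from $\B$. Throughout, these utilities are Lipschitz functions on $[0,1]$; in \cite{ar} they are polynomials. The highest earnings among the current $\A$-players and $\B$-players are
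\[
u^\A(\x)=\max_{i:\,x_i>0}u_i^\A(z),\qquad
u^\B(\x)=\max_{i:\,x_i<\rho_i}u_i^\B(z).
\]
Put $\sigma(\x)=1$ if $u^\A(\x)\ge u^\B(\x)$, and $\sigma(\x)=0$ otherwise. At each step one agent is drawn uniformly, independently of the past. She adopts $\A$ if $\sigma(\x)=1$ and $\B$ if $\sigma(\x)=0$. The resulting states $\x^\N(k)$, $k\ge0$, form the \emph{discrete imitation population dynamics}, and we write $z^\N(k)=\bm 1^\top\x^\N(k)$.

Define the Lipschitz function
\[
\Delta(z)=\max_{i\in[\p]}u_i^\A(z)-\max_{i\in[\p]}u_i^\B(z)
\]
and the compact sets
\[
\Q=\{0,1\}\cup\{q\in[0,1]:\Delta(q)=0\},\quad \Eq=\{q\br:q\in\Q\}.
\]
Two further assumptions are made in \cite{ar}. The first asks that the utilities be distinct and that, at each zero of $\Delta$, each maximum be attained by one polynomial, the two meeting transversely. This makes $\Q$ finite. The second is $\Delta(0)<0<\Delta(1)$. We impose neither.

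\begin{example}\label{ex}
Let $\br=(1/4,3/4)^\top$, let $\N$ be a multiple of $20$, and take
\begin{align*}
u_1^\A&=1, & u_1^\B&=2+(z-0.1)(z-0.4)(0.9-z),\\
u_2^\A&=2, & u_2^\B&=2+(z-0.6)(0.8-z).
\end{align*}
Here $\Q=\{0,0.1,0.4,0.9,1\}$, and both assumptions of \cite{ar} hold. We show below that a population started at $z=0.4$ never settles.
\end{example}

Where does such a population spend its time when $\N$ is large?

\section{Background}
We recall the terms needed to state the result \cite{roth,ar}. A \emph{solution} of $\dot\x\in\mathcal{V}(\x)$ is a locally absolutely continuous curve $[0,\infty)\to\X$ that satisfies the inclusion almost everywhere. A point $\x$ is an \emph{equilibrium} if $\bm 0\in\mathcal{V}(\x)$. It is \emph{recurrent} if it is a limit point, as $t\to\infty$, of some solution that starts at $\x$. The \emph{Birkhoff center} is the closure of the set of recurrent points. It contains every equilibrium, since the constant curve at an equilibrium is a solution.

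\section{Markov Chain and Mean Dynamics}\label{sec:chain}
The discrete dynamics are a Markov chain on the finite set $\X\cap\frac1\N\mathbb{Z}^\p$. From $\x$, the chain moves to $\x+\mathbf{e}_i/\N$ with probability $\sigma(\x)(\rho_i-x_i)$, moves to $\x-\mathbf{e}_i/\N$ with probability $(1-\sigma(\x))x_i$, and otherwise stays. The next state $\x'$ therefore satisfies
\begin{equation}\label{eq:step}
\mathbb{E}[\x'-\x\mid\x]=\frac{\sigma(\x)\br-\x}{\N},\qquad \|\x'-\x\|\le\frac1\N.
\end{equation}
Off $\partial\X$ every type plays both strategies, so there $u^\A(\x)-u^\B(\x)=\Delta(z)$. Hence \cite[Definition 3]{ar} reads as follows.

\begin{definition}
The \emph{mean dynamics}, or continuous-time population dynamics, are
\begin{equation}\label{eq:mean}
\dot\x\in\mathcal{V}(\x)=\{\lambda\br-\x:\lambda\in\Lambda(\x)\},
\end{equation}
where
\[
\Lambda(\x)=\begin{cases}
\{1\},&\text{if }\x\notin\partial\X\text{ and }\Delta(z)>0,\\
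\{0\},&\text{if }\x\notin\partial\X\text{ and }\Delta(z)<0,\\
[0,1],&\text{otherwise.}
\end{cases}
\]
\end{definition}

Note that $\sigma(\x)\in\Lambda(\x)$ at every state. Also, if $q\in\Q$, then $\Lambda(q\br)=[0,1]$, and the choice $\lambda=q$ shows that $q\br$ is an equilibrium. Thus $\Eq$ is contained in the Birkhoff center.

\section{Asymptotic Deterministic Approximation}
\subsection{The Lyapunov Function}
Let $\y=\x-z\br$ be the deviation of the state from the line through $\bm 0$ and $\br$, and set
\[
g(z)=z^2(1-z)^2\Delta(z),\qquad c=\frac{\max_{[0,1]}|\Delta|}{\min_i\rho_i^2}.
\]
Define on $\X$
\begin{align}
W(\x)&=\Big(c+\frac12\Big)\|\y\|^2-\int_0^z g(s)\,ds,\label{eq:W}\\
H(\x)&=\|\y\|^2+z(1-z)|g(z)|.\nonumber
\end{align}
Since $g$ is Lipschitz, so are $\nabla W$ and $H$. Moreover, $H\ge0$, and $H$ vanishes exactly on $\Eq$.

\begin{lemma}\label{lem}
For all $\x\in\X$ and $\lambda\in\Lambda(\x)$,
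\[
\nabla W(\x)^\top(\lambda\br-\x)\le-H(\x).
\]
\end{lemma}
\begin{IEEEproof}
The map $\x\mapsto\y$ is linear and sends $\br$ to $\bm 0$. In the direction $\lambda\br-\x$, the derivative of $\y$ is therefore $-\y$, while that of $z$ is $\lambda-z$. So the left side equals $-(2c+1)\|\y\|^2-(\lambda-z)g(z)$, and the claim is
\begin{equation}\label{eq:key}
z(1-z)|g(z)|-(\lambda-z)g(z)\le 2c\|\y\|^2.
\end{equation}

If $\x\notin\partial\X$, then $(\lambda-z)g(z)$ equals $(1-z)|g(z)|$ when $g(z)\ge0$, and $z|g(z)|$ when $g(z)<0$. The left side of \eqref{eq:key} is then at most zero.

If $\x\in\partial\X$, then some $x_i$ is $0$ or $\rho_i$, so $|y_i|$ is $\rho_iz$ or $\rho_i(1-z)$. Hence $\|\y\|\ge\rho_iz(1-z)$, which gives $|g(z)|\le c\|\y\|^2$. The left side of \eqref{eq:key} is at most $2|g(z)|$, so \eqref{eq:key} holds again.
\end{IEEEproof}

\subsection{Continuous-time Population Dynamics}
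The next statement recovers \cite[Proposition 3]{ar}. It is not used afterwards.

\begin{proposition}\label{prop}
Every solution of \eqref{eq:mean} approaches $\Eq$, and the Birkhoff center equals $\Eq$. If $\Q$ is finite, every solution converges to a point of $\Eq$.
\end{proposition}
\begin{IEEEproof}
Along a solution, Lemma~\ref{lem} gives
\[
\int_0^\infty H(\x(t))\,dt\le\max_\X W-\min_\X W.
\]
The integrand is nonnegative, and it is Lipschitz in $t$ because the velocities are bounded. It therefore tends to zero (Barbalat's lemma), so all limit points of the solution lie in $\Eq$. As $\Eq$ is closed, it contains the Birkhoff center. The reverse inclusion was noted in Section~\ref{sec:chain}. Finally, the limit points of a bounded continuous curve form a nonempty connected set, which is a single point if $\Eq$ is finite.
\end{IEEEproof}

\subsection{Discrete Imitation Population Dynamics}
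The following theorem contains \cite[Theorem 2]{ar}.

\begin{theorem}\label{thm}
Let the utilities be Lipschitz. Let $\Op$ be an open set containing $\Eq$, for instance any open set containing the Birkhoff center of \eqref{eq:mean}. There is a constant $C_\Op$ such that, for every $\N$ and every invariant probability measure $\mu^\N$ of the discrete imitation population dynamics,
\[
\mu^\N(\Op)\ge1-\frac{C_\Op}{\N}.
\]
In particular, $\mu^\N(\Op)\to1$ as $\N\to\infty$.
\end{theorem}
\begin{IEEEproof}
Let $K$ be a Lipschitz constant of $\nabla W$ on the convex set $\X$; it does not depend on $\N$. Draw $\x$ from $\mu^\N$ and let $\x'$ be the next state. By the mean value theorem,
\[
W(\x')-W(\x)\le\nabla W(\x)^\top(\x'-\x)+K\|\x'-\x\|^2.
\]
The left side has mean zero, because $\x'$ also has law $\mu^\N$. Taking expectations and using \eqref{eq:step} and Lemma~\ref{lem} with $\lambda=\sigma(\x)$, we get
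\[
0\le-\frac{\mathbb{E}[H(\x)]}{\N}+\frac{K}{\N^2},
\qquad\text{so}\qquad \mathbb{E}[H(\x)]\le\frac K\N.
\]
On the compact set $\X\setminus\Op$, the function $H$ is continuous and positive, hence at least some $\eta>0$. Markov's inequality gives $\mu^\N(\X\setminus\Op)\le K/(\eta\N)$.
\end{IEEEproof}

What does this say about a single run? According to \cite[Corollary 1]{ar}, the amplitude of the fluctuations vanishes with probability one. Amplitude is not formally defined there, although the simulations measure it over a window of $5\N$ steps. We use the long-run average over such windows. For a window length $L_\N\ge1$, let
\[
R^\N_k=\max_{k\le j,l<k+L_\N}\big|z^\N(j)-z^\N(l)\big|,
\]
and define the \emph{average amplitude}
\[
a_\N=\limsup_{n\to\infty}\frac1n\sum_{k=0}^{n-1}R^\N_k.
\]

\begin{cor}\label{cor}
Suppose that $\Q$ is finite and $L_\N/\N^2\to0$. Then, for any initial states, $a_\N\to0$ with probability one as $\N\to\infty$.
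\end{cor}
\begin{IEEEproof}
Let $m=|\Q|$, $\varepsilon>0$, and $\N\ge4m/\varepsilon$. Put
\[
\Op=\{\x\in\mathbb{R}^\p:\operatorname{dist}(\bm 1^\top\x,\Q)<\varepsilon/(8m)\}.
\]
The proportion $z^\N$ moves in steps of $1/\N$. If $R^\N_k>\varepsilon$, it therefore takes more than $\varepsilon\N$ values in the window. At most $\varepsilon\N/4+m\le\varepsilon\N/2$ of these values come from states in $\Op$. Since $R_k^\N\le1$, we have in all cases
\[
R^\N_k\le\varepsilon+\frac{2}{\varepsilon\N}\,\#\{j:k\le j<k+L_\N,\ \x^\N(j)\notin\Op\}.
\]
A finite Markov chain almost surely enters a closed communicating class, and its visit frequencies then converge to the invariant probability measure of that class \cite[Section 1.10]{norris}. Averaging over $k$ and applying Theorem~\ref{thm} gives, almost surely,
\[
a_\N\le\varepsilon+\frac{2C_\Op L_\N}{\varepsilon\N^2}.
\]
With probability one this holds for all rational $\varepsilon>0$ and all $\N\ge4m/\varepsilon$ at once. Let $\N\to\infty$ and then $\varepsilon\to0$.
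\end{IEEEproof}

The windows cannot be replaced by the whole time axis. If amplitude meant the range of $z$ over a minimal invariant set, as it does for best responders in \cite[Definition 2]{arBR}, it would not vanish in general, even under both assumptions of \cite{ar}. The reason is a mechanism described by Fu and Ramazi \cite{fu}: a high utility stops being imitated when nobody earns it.

\begin{revisit}
Consider the band $0.4\le z\le0.6+1/\N$. There $0.15\le x_2\le0.65$, so type $2$ plays both strategies and $u^\A(\x)=2$. Hence $\sigma(\x)=1$ exactly when $z=0.4$, or when $z\le0.6$ and $x_1=1/4$. In particular, the chain cannot leave the band.

Both ends are reachable from every state of the band. While $x_1<1/4$, activate $\A$-players of type $2$ until $z=0.4$, and then one $\B$-player of type $1$; this raises $x_1$. Once $x_1=1/4$, activating $\B$-players of type $2$ brings $z$ to $0.6+1/\N$. Activating one agent of type $1$, and then $\A$-players of type $2$, returns $z$ to $0.4$. The band has finitely many states, so from any initial state in it, almost surely,
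\[
\limsup_{k\to\infty}z^\N(k)-\liminf_{k\to\infty}z^\N(k)=0.2+\frac1\N.
\]
Large excursions thus recur however large $\N$ is. By Corollary~\ref{cor}, they become rare.
\end{revisit}

\begin{remark}
The update rule enters Theorem~\ref{thm} and Corollary~\ref{cor} only through \eqref{eq:step}, the step size of $z^\N$, and the relation $\sigma(\x)\in\Lambda(\x)$. Both results therefore hold whenever the active agent picks $\A$ with a probability $\sigma(\x)\in\Lambda(\x)$ that is the same for all agents. This covers ties broken in favor of $\B$ or by a fair coin, the variants in \cite[Remark 1]{ar}.
\end{remark}

\section{Concluding Remarks}
Under highest-earning imitation all types follow the same instruction. The mean drift consequently contracts the state toward the line through $\bm 0$ and $\br$, and off the boundary it moves the proportion of $\A$-players in the direction given by the sign of $\Delta$. The function $W$ records these two facts, and they suffice to concentrate the invariant measures on the equilibria. The finite-horizon approximation in \cite{ar} is a separate result, which we neither use nor reprove. The argument is specific to two strategies, because it integrates a scalar payoff difference.

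\end{document}
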